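# The TOP Kernel from Overfitted Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Tsuda, Kawanabe, Rätsch, Sonnenburg, and Müller (2002) showed that, for a regular model, the best logistic regressor on TOP features approximates the class posterior with error $O_p(n^{-1})$, against $O_p(n^{-1/2})$ for the plug-in estimate. Models with surplus hidden states are not regular, and we ask how much of the gain survives. We work on a finite input space with strictly positive true distributions. Every analytic model with a compact semialgebraic parameter set keeps a polynomial gain. For multinomial mixtures on sufficiently long sequences, the error is $O_p(n^{-3/4})$, and we give conditions under which estimation with pseudo counts attains this order. For hidden Markov models, the worst-case gain in the exponent can be arbitrarily small as the number of states and the alphabet grow. For sufficiently long sequences, splitting the transition features by the emitted symbol restores $O_p(n^{-1})$.**

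## 1 Introduction

A generative model can be turned into a feature extractor by differentiating it at a fitted parameter. The Fisher kernel (Jaakkola & Haussler, 1999) differentiates the marginal log-likelihood, and the TOP kernel (Tsuda, Kawanabe, et al., 2002) differentiates the posterior log-odds. A linear function of the TOP features can cancel the first-order effect of the parameter error $\Delta\theta$, leaving $O(\|\Delta\theta\|^2)$. In a regular model this is $O_p(n^{-1})$. Tsuda, Akaho, Kawanabe, and Müller (2004) subsequently studied realizability and learning curves for the Fisher kernel.

The TOP kernel was tested on mixtures and on hidden Markov models (HMMs), with the number of HMM states chosen by validation from values up to 60. With more states than necessary, such models are singular (Watanabe, 2009). In an overfitted mixture, components can lie $n^{-1/4}$ from their targets while the density error is $n^{-1/2}$ (Chen, 1995; Nguyen, 2013; Le, Pham, Rinaldo, & Ho, 2026). The Taylor argument then gives $O_p(n^{-1/2})$, which is no better than the plug-in bound. Does the TOP kernel keep its advantage?

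We answer this question on finite input spaces, in terms of the error $\varepsilon$ of the fitted distribution.

- For analytic models with compact semialgebraic parameter sets, the TOP error is $O(\varepsilon^{1+\gamma})$ for some $\gamma>0$ (section 3).
- For multinomial mixtures on sufficiently long sequences, it is $O(\varepsilon^{3/2})$. It is $O(\varepsilon^2)$ with a binary alphabet or at most one surplus component. In the other cases, the exponent $3/2$ is sharp for almost every truth with at least two components, when the second class consists of independent symbols (section 4).
- No single $\gamma>0$ works for all HMMs, even if the truth has eight states and the fitted probabilities stay away from zero (section 5).
- For sufficiently long sequences, a larger feature set computed from the same fitted HMM gives $O(\varepsilon^2)$ (section 6).

The closest result we know concerns optimization. Luo and Zhang (2022) use a tangent space bound to prove that Gauss-Newton iteration stays quadratically convergent when the Tucker rank of a tensor is overestimated. Sections 4 and 5 show that a quadratic tangent space bound fails for mixtures and HMMs, and section 6 recovers one.

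## 2 Performance Measures

Let $\mathcal X$ be finite. Each class $y=\pm1$ has a model $q_y(x,\xi_y)$ with its own parameters, and $\theta$ consists of $\xi_{+1}$, $\xi_{-1}$, and the class prior. Each model contains the true distribution $q_y^*$, which is strictly positive. The true and fitted priors lie in $(0,1)$. Probability vectors are differentiated along their simplex.

Let $v(x,\theta)$ be the posterior log-odds and $v^*$ its true value. The TOP features and their performance measure are

$$
\boldsymbol f_\theta=(v,\nabla_\theta v),\qquad
D=\inf_{\boldsymbol w,b}E_x\big|F(\boldsymbol w^\top\boldsymbol f_\theta(x)+b)-F(v^*(x))\big|,
\tag{2.1}
$$

where $F(t)=1/(1+e^{-t})$. The excess error of the best linear classifier is at most $2D$ (Tsuda, Kawanabe, et al., 2002), so our upper bounds apply to it as well. Our lower bounds concern $D$ only.

For one class, drop the subscript, view $q=q(\cdot,\xi)$ as a vector in Euclidean space $\mathbb R^{\mathcal X}$, and define

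$$
\varepsilon=\|q-q^*\|,\qquad
T=\operatorname{span}\{q,\partial_{\xi_1}q,\partial_{\xi_2}q,\ldots\},\qquad
\rho=\operatorname{dist}(q^*,T).
$$

Since $\rho\le\varepsilon$, a bound $\rho\le C\varepsilon^s$ with $s>1$ needs proof only for small $\varepsilon$. Positive constants $c,C$ and $O$ terms may depend on the model and the truth, but not on the fit.

Let $p_n$ be the empirical distribution of $n$ samples from the class. The maximum likelihood fit satisfies $\mathrm{KL}(p_n\|q)\le\mathrm{KL}(p_n\|q^*)=O_p(n^{-1})$. By Pinsker's inequality it has $\varepsilon=O_p(n^{-1/2})$, whether or not the model is regular.

**Lemma 1.** *For small $\varepsilon_{\pm1}$, we have $D\le C\sum_y(\rho_y+\varepsilon_y^2)$.*

**Proof.** For each class choose $t\in T$ with $\|q^*-q-t\|=\rho$. Then
$$\log q^*-\log q=t/q+O(\rho+\varepsilon^2).$$
The function $t/q$ is an affine combination of TOP features. Add these corrections to $v$ with the signs of their classes, and correct the prior through $b$. The claim follows because $F$ is Lipschitz. ∎

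For lower bounds, let $\mathcal X=\Sigma^L$ with $|\Sigma|=m$, and let $N_a(x)$ count the symbol $a$ in $x$. We give the negative class the *background model*, in which symbols are independent with a common positive distribution. Its fit may be arbitrary. The letters $q,\varepsilon,T$ then refer to the positive class.

**Lemma 2.** *Suppose that linear functionals $\Lambda_1,\Lambda_2$ of norm at most $K$ annihilate $T$ and every $qN_a$, and that $|\Lambda_2(q\log q)|\ge1/K$. Then, for small $\varepsilon$ and with constants depending on $K$,*

$$
D\ge c\min\{1,\ |\Lambda_1(q^*)|-C|\Lambda_2(q^*)|-C\varepsilon^2\}.
$$

**Proof.** Choose a bounded $\lambda$ such that $\Lambda=\Lambda_1-\lambda\Lambda_2$ annihilates $q\log q$. The log-likelihoods and scores of the background model are combinations of the $N_a$. Hence $g\mapsto\Lambda(qg)$ annihilates the constants, all TOP features, and $v^*-\log(q^*/q)$. For every $u=\boldsymbol w^\top\boldsymbol f_\theta+b$,

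$$
\Lambda\big(q(v^*-u)\big)=\Lambda\big(q\log(q^*/q)\big)=\Lambda(q^*)+O(\varepsilon^2).
$$

This bounds $\max_x|v^*(x)-u(x)|$ from below. Finally, every $x$ has positive probability and $|F(u)-F(v^*)|\ge c\min\{1,|u-v^*|\}$. ∎

## 3 Analytic Models

We first show that some gain always survives. The underlying geometry is classical: it is a quantitative form of Whitney's (1965) condition (b) at a point. The proof below also covers fits at which the Jacobian loses rank.

**Theorem 1.** *Let $\xi$ range over a compact semialgebraic set, and let $q(\cdot,\xi)$ be real analytic on a neighborhood of that set. Then $\rho\le C\varepsilon^{1+\gamma}$ for some $\gamma\in(0,1]$. If both classes have such models and are fitted by maximum likelihood, then $D=O_p(n^{-(1+\gamma)/2})$ for some $\gamma>0$.*

**Proof.** We use three standard facts about the structure $\mathbb R_{\rm an}$ of restricted analytic functions (van den Dries & Miller, 1996). A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A bounded definable function on $(0,s_0)$ is, near zero, a convergent power series in $s^{1/r}$ for some integer $r\ge1$.

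Both $\varepsilon$ and $\rho$ are definable. If the positive values of $\varepsilon$ stay away from zero, there is nothing to prove. Otherwise they include an interval $(0,s_0)$. On it, put $g(s)=\sup\{\rho(\xi):\varepsilon(\xi)=s\}$. Select $\xi(s)$ definably with $\varepsilon(\xi(s))=s$ and $\rho(\xi(s))\ge g(s)/2$.

For some $r$, the curve $\Delta(t)=q(\cdot,\xi(t^r))-q^*$ extends analytically to $t=0$. Since $\|\Delta(t)\|=t^r$, its series starts at order $r$. Therefore

$$
\Delta(t)-\frac tr\Delta'(t)=O(t^{r+1}).
$$

By the chain rule, $\Delta'(t)$ belongs to the space $T$ at $\xi(t^r)$. Thus $g(s)=O(s^{1+1/r})$. Lemma 1 gives the statement about $D$. ∎

## 4 Mixture Models

**4.1 Definition.** On $\Sigma^L$, consider

$$
q=\sum_{j=1}^k\omega_j\,\mu_j^{\otimes L},\qquad
q^*=\sum_{i=1}^{k_0}\omega_i^*\,(\mu_i^*)^{\otimes L},
$$

where the components $\mu_j$ are probability vectors on $\Sigma$. The true components are distinct, their weights are positive, and $k\ge k_0$.

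A functional $\Lambda$ defines a polynomial $P(\mu)=\Lambda(\mu^{\otimes L})$ on the simplex. Conversely, by homogenization, each polynomial $P$ of degree at most $L$ on the simplex comes from a unique permutation-symmetric functional $\Lambda_P$. As in Terracini's description of tangent spaces to secant varieties, $\Lambda$ annihilates $T$ exactly when

$$
P(\mu_j)=0\ \text{ for all }j,\qquad \nabla P(\mu_j)=0\ \text{ whenever }\omega_j>0.
\tag{4.1}
$$

Also, $qN_a\in T$. Indeed, $qN_a$ is the derivative of $q$ under a common rescaling of the entries $\mu_j(a)$, and each direction in $\mathbb R^\Sigma$ is a multiple of $\mu_j$ plus a direction along the simplex.

**4.2 Upper Bounds.**

**Theorem 2.** *If $L\ge2k_0$, then $\rho\le C\varepsilon^{3/2}$, with $C$ independent of $k$. If in addition $m=2$ or $k\le k_0+1$, then $\rho\le C\varepsilon^2$.*

If both classes satisfy the respective hypotheses and $\varepsilon_{\pm1}=O_p(n^{-1/2})$, lemma 1 gives $D=O_p(n^{-3/4})$ and $D=O_p(n^{-1})$.

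**Proof.** We start with familiar Voronoi moment bounds (compare Manole & Ho, 2022). Assign each component of positive weight to a nearest true component. Let $V_i$ be the set assigned to $\mu_i^*$, let $W_i$ be its total weight, and put $z_j=\mu_j-\mu_i^*$ for $j\in V_i$. Then

$$
\sum_j\omega_j\|z_j\|^2=O(\varepsilon),\qquad
W_i=\omega_i^*+O(\varepsilon),\qquad
\sum_{j\in V_i}\omega_jz_j=O(\varepsilon).
\tag{4.2}
$$

The first bound follows by evaluating $\Lambda_P(q-q^*)$ for $P=\prod_i\|\mu-\mu_i^*\|^2$. For the others, take $P$ to be an affine function times $\prod_{l\ne i}\|\mu-\mu_l^*\|^2$. Its value and gradient can be prescribed at $\mu_i^*$, and they vanish at the other true components. Expand to first order in each cell and use the first bound for the remainders.

Now let $\Lambda$ have unit norm and annihilate $T$. Its polynomial $P$ has bounded derivatives, and $\Lambda(q^*)=\sum_i\omega_i^*P(\mu_i^*)$. By duality, it suffices to bound each $P(\mu_i^*)$. Translate $\mu_i^*$ to the origin and normalize the weights in $V_i$. Averaging

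$$
0=\nabla P(z_j)=\nabla P(0)+\nabla^2P(0)z_j+O(\|z_j\|^2)
$$

over the cell gives $\nabla P(0)=O(\varepsilon)$. Some component $z$ of the cell has $\|z\|=O(\varepsilon^{1/2})$. The trapezoidal rule on the segment from $0$ to $z$ yields

$$
P(0)=P(z)-\tfrac12z^\top\big(\nabla P(0)+\nabla P(z)\big)+O(\|z\|^3)=O(\varepsilon^{3/2}).
$$

For the second claim, note that all cells are nonempty when $\varepsilon$ is small. Under either hypothesis, the components of each cell are therefore collinear. Their weighted mean $\bar z$ is $O(\varepsilon)$, so $P(0)=P(\bar z)+O(\varepsilon^2)$. If $\bar z$ is a component, we are done.

Otherwise, give the components signed distances $t_j$ from $\bar z$ along their line. Let $-s<0<s'$ be the nearest ones on the two sides. Averaging $(t_j+s)(t_j-s')\ge0$ shows that $ss'$ is at most the variance of the $t_j$, which is $O(\varepsilon)$. On this line $P$ has double zeros at $-s$ and $s'$. The Hermite remainder formula gives $P(\bar z)=O((ss')^2)=O(\varepsilon^2)$. ∎

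**4.3 A Matching Lower Bound.** The loss occurs when three fitted components surround one true component. The product of the three side equations of their triangle satisfies equation 4.1 at the vertices, yet it is nonzero inside.

**Theorem 3.** *Let $m\ge3$, $k_0\ge2$, and $L\ge3k_0+2$, and let the negative class have the background model. The following hold for Lebesgue almost every $(\omega^*,\mu^*)$.*

*(a) For each $k\ge k_0+2$, there are fits with $0<\varepsilon\to0$ and $D\ge c\varepsilon^{3/2}$.*

*(b) Let $k=k_0+2$ and fix a pseudo count $\eta>0$. Fit $n$ positive samples by maximizing the log-likelihood plus $\eta\sum_j\log\omega_j$. Then $\varepsilon=O_p(n^{-1/2})$, and for some $c>0$,*
$$\liminf_{n\to\infty}\Pr(D\ge cn^{-3/4})>0.$$

**Proof.** Put $P_*(\mu)=\|\mu-\mu_1^*\|^6\prod_{i\ge2}\|\mu-\mu_i^*\|^2$. The appendix shows that almost every truth satisfies

$$
\Lambda_{P_*}(q^*\log q^*)\ne0.
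\tag{4.3}
$$

Fix such a truth, with its components inside the simplex.

*Step 1: A sufficient condition.* Let $k=k_0+2$ and $S=\sum_{j\in V_1}\omega_jz_jz_j^\top$. Suppose that, for a fixed $K$ and small $\delta$,

$$
\varepsilon\le K\delta^2,\qquad \min_j\omega_j\ge1/K,\qquad
S\text{ has two eigenvalues}\ge\delta^2/K.
\tag{4.4}
$$

We claim that $D\ge c\delta^3$. By equation 4.2, all $z_j$ are $O(\delta)$, and the mean of $V_1$ is within $O(\delta^2)$ of $\mu_1^*$. The covariance of that cell thus has two eigenvalues at least $c\delta^2$. Since no cell is empty, $V_1$ consists of exactly three noncollinear components, say $\mu_1,\mu_2,\mu_3$. Each other cell has one component, with $z_j=O(\delta^2)$.

Let $\lambda_1(\mu),\lambda_2(\mu),\lambda_3(\mu)$ be the barycentric coordinates of the orthogonal projection of $\mu$ onto the plane of the triangle. Each has variance at most $1/4$ over the cell, so $\|\nabla\lambda_j\|=O(1/\delta)$. At the cell mean, $\lambda_j=\omega_j/W_1$. Hence $\lambda_j(\mu_1^*)=\omega_j/W_1+O(\delta)\ge c$. Define

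$$
P_1=\delta^3\lambda_1\lambda_2\lambda_3\prod_{j>3}\|\mu-\mu_j\|^2,\qquad
P_2=\prod_{j=1}^k\|\mu-\mu_j\|^2.
$$

Both have bounded coefficients and degree at most $L$, and both satisfy equation 4.1. We have $P_1(\mu_1^*)\ge c\delta^3$. All other values of $P_1$ and $P_2$ at true components are $O(\delta^4)$. Since $P_2\to P_*$ as $\delta\to0$, equation 4.3 lets us apply lemma 2 to $\Lambda_{P_1}$ and $\Lambda_{P_2}$. This proves the claim.

*Step 2: Part (a).* Split $\mu_1^*$ into three equally weighted components, forming an equilateral triangle of radius $\delta$ and fixed orientation around it. The resulting distribution is

$$
q_\delta=q^*+\delta^2Z+O(\delta^3),
$$

where $Z$ is fixed and its entries sum to zero. Its matrix $S_\delta$ has two eigenvalues equal to $\omega_1^*\delta^2/2$, so equation 4.4 holds. Also $\varepsilon>0$, by equation 4.2. For larger $k$, duplicate a component, which does not change the span of the features.

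*Step 3: Part (b).* The estimator minimizes

$$
J=n\,\mathrm{KL}(p_n\|q)-\eta\sum_j\log\omega_j,
$$

in which every term is nonnegative. Comparison with a representation of $q^*$ having $k$ positive weights gives $J=O_p(1)$. Hence $\varepsilon=O_p(n^{-1/2})$.

Take $R\ge1$, set $\delta^2=R/\sqrt n$, and consider the event

$$
\|\sqrt n(p_n-q^*)-RZ\|<1.
$$

Its probability has a positive limit, because the multinomial central limit distribution has full support on the vectors with sum zero.

On this event, $\|p_n-q_\delta\|\le2/\sqrt n$ for large $n$. The value of $J$ at $q_\delta$, and hence at the estimator, is then bounded independently of $R$. It follows that the estimator satisfies

$$
\min_j\omega_j\ge c,\qquad \|q-q_\delta\|\le C\delta^2/R,\qquad \varepsilon\le C\delta^2,
$$

with constants independent of $R$. In particular, all $z_j$ are $O(\delta)$.

For $i\ge2$, choose an affine $h_i$ with $h_i(\mu_1^*)=1$ and $h_i(\mu_i^*)=0$. For a unit vector $u$, put $Q=(u^\top(\mu-\mu_1^*))^2\prod_{i\ge2}h_i^3$. Then $\Lambda_Q(q)=u^\top Su+O(\delta^3)$, and likewise for $q_\delta$ and $S_\delta$. Therefore

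$$
\|S-S_\delta\|\le C\delta^2/R+O(\delta^3).
$$

For a sufficiently large fixed $R$, equation 4.4 holds on the event for all large $n$. Step 1 gives $D\ge cn^{-3/4}$. ∎

## 5 Hidden Markov Models

An HMM on $\Sigma^L$ has an initial distribution $\pi$, a transition matrix $A$, and emission distributions $\mu_1,\ldots,\mu_k$. We omit terminal probabilities because the length is fixed.

Theorem 2 used the positivity of mixture weights. An HMM can simulate negative weights by correlating successive states, and this allows cancellations of high order.

**Theorem 4.** *Let $N\ge3$, $L\ge3$, $m=6N-2$, and $k=4N(N-1)$. Let the negative class have the background model. There are an eight-state true HMM and a family of $k$-state fits, indexed by small $\delta>0$, such that*

$$
\varepsilon=O(\delta^{N-1}),\qquad D\ge c\delta^N.
$$

*All initial, transition, and emission probabilities of the fits stay bounded away from zero as $\delta\to0$.*

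Taking $\delta=n^{-1/(2N-2)}$ gives fits with error $O(n^{-1/2})$ and $D\ge cn^{-1/2-1/(2N-2)}$. This is a worst-case statement. We do not claim that a particular training algorithm finds these fits. The next three subsections prove the theorem.

**5.1 A Signed Decomposition.** The vectors $(j^2+sj+t)_{j=1}^N$, with $s,t\in\mathbb R$, form an affine plane. It contains $\zeta^*=(j^2)_j$. For each pair $I=\{i,i'\}\subset\{1,\ldots,N\}$, it also contains $\zeta^I=((j-i)(j-i'))_j$.

The $\zeta^I$ are the intersection points of $N$ lines. Such configurations are known in interpolation (Chung & Yao, 1977) and as extremal examples for symbolic powers of ideals (Bocci & Harbourne, 2010).

The polynomial $\prod_{j\notin I}(\zeta_j/\zeta_j^I)$ equals one at $\zeta^I$ and zero at the other intersection points. By a dimension count, these $\binom N2$ polynomials form a basis for the polynomials of degree at most $N-2$ on the plane. Every such polynomial $g$ therefore satisfies

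$$
g(\zeta^*)=\sum_Ic_Ig(\zeta^I),\qquad c_I=\prod_{j\notin I}\frac{\zeta_j^*}{\zeta_j^I}\ne0.
\tag{5.1}
$$

Next we encode the product $z_1\cdots z_N$ by a cubic, using the Lagrangian form of backpropagation (LeCun, 1988). With $l_0=r_N=1$, define on $\mathbb R^{3N-2}$

$$
G(z,l,r)=\sum_{j=1}^Nl_{j-1}z_jr_j-\sum_{j=1}^{N-1}l_jr_j.
$$

Let $E(z)=(z,l,r)$ be given by $l_j=z_1\cdots z_j$ and $r_j=z_{j+1}\cdots z_N$. At $E(z)$, direct differentiation gives

$$
G=\prod_jz_j,\qquad \partial_{l_j}G=\partial_{r_j}G=0,\qquad \partial_{z_j}G=\prod_{i\ne j}z_i.
$$

Each $\zeta^I$ has two zero coordinates, so $G$ and its gradient vanish at $E(\delta\zeta^I)$.

Take $\Sigma=\{0,\ldots,3N-2\}\times\{+,-\}$ and $e_j=1_{(j,+)}-1_{(j,-)}$. The $e_j$ span the *odd* vectors in $\mathbb R^\Sigma$. We call a vector *even* if swapping signs leaves it unchanged. The uniform distribution $\bar\mu$ is even. Identify $\mathbb R^{3N-2}$ with the span of the $e_j$, $j\ge1$, and set

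$$
d_I=e_0+E(\delta\zeta^I)-E(\delta\zeta^*).
$$

In each entry of $d_I^{\otimes3}$, the coefficient of $\delta^s$ is a polynomial of degree at most $s$ evaluated at $\zeta^I$. Equation 5.1 gives

$$
\sum_Ic_Id_I^{\otimes3}=e_0^{\otimes3}+O(\delta^{N-1}).
\tag{5.2}
$$

Let $\Gamma$ be the symmetric trilinear form on odd vectors determined by

$$
\Gamma(e_0+d,e_0+d,e_0+d)=G(d+E(\delta\zeta^*)),\qquad d\in\mathbb R^{3N-2}.
$$

Extend it to $\mathbb R^\Sigma$ by making it vanish whenever an argument is even. Its coefficients are bounded as $\delta\to0$. The vanishing of $G$ and its gradient gives the first of the following identities, and evaluation at $d=0$ gives the second:

$$
\Gamma(d_I,d_I,\cdot)=0,\qquad \Gamma(e_0,e_0,e_0)=(N!)^2\delta^N.
\tag{5.3}
$$

**5.2 Realization as an HMM.** Put $K=\sum_I|c_I|\ge1$ and fix a small $h>0$. Generate three symbols as follows.

1. Draw $I$ with probability $|c_I|/K$.
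2. Draw independent uniform signs $\sigma_1,\sigma_2$, and set $\sigma_3=\operatorname{sign}(c_I)\sigma_1\sigma_2$.
3. Emit the symbols independently from $\bar\mu+h\sigma_td_I$, for $t=1,2,3$.

The signs are pairwise independent, so the triple has distribution

$$
\tau_\delta=\bar\mu^{\otimes3}+\frac{h^3}{K}\sum_Ic_Id_I^{\otimes3}.
$$

Repeating this procedure defines an HMM with eight states for each $I$: two remember $\sigma_1$, four remember $(\sigma_1,\sigma_2)$, and two remember $\sigma_3$. This gives $k$ states. Let $A_0$ be the transition matrix and $\pi$ its stationary row vector. Our fit starts from $\pi$ and uses

$$
A=\tfrac12A_0+\tfrac12\mathbf 1\pi.
$$

All its probabilities are bounded away from zero.

The truth is the same construction with the single vector $e_0$, a positive sign, and $hK^{-1/3}$ in place of $h$. It has eight states and triple distribution $\tau_*=\bar\mu^{\otimes3}+(h^3/K)e_0^{\otimes3}$.

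In both models, the sequence is cut at independent random positions. Each segment is a window, with uniform phase, of a stream of independent triples. Thus $q$ and $q^*$ are the same polynomial function of $\tau_\delta$ and $\tau_*$, respectively. Equation 5.2 gives $\varepsilon=O(\delta^{N-1})$, and $q=q^*$ at $\delta=0$.

**5.3 The Missing Direction.** Condition on the state at time two to write

$$
q(x)=\sum_i\phi_i(x_1)\,\mu_i(x_2)\,\psi_i(x_3,\ldots,x_L),\qquad
\phi_i=\sum_j\pi_jA_{ji}\mu_j.
\tag{5.4}
$$

The marginal of $\psi_i$ on $x_3$ is $\bar\psi_i=\sum_jA_{ij}\mu_j$. If state $i$ belongs to $I$, then

$$
\phi_i,\ \mu_i,\ \bar\psi_i\in\operatorname{span}\{\bar\mu,d_I\}.
\tag{5.5}
$$

Indeed, a transition inside a triple keeps $I$. A restart, or a transition between triples, averages over a uniform sign and contributes a multiple of $\bar\mu$.

Let $\Lambda_1$ sum out $x_4,\ldots,x_L$ and then apply $\Gamma$. Differentiate equation 5.4 with respect to any entry of $\pi$, $A$, or the $\mu_i$, treating all entries as free variables. In each resulting term, two of the three factors are unchanged. By equations 5.3 and 5.5, $\Lambda_1$ annihilates that term. It therefore annihilates $T$ and also $qN_a=\sum_i\mu_i(a)\,\partial q/\partial\mu_i(a)$.

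With probability $1/12$, the first three symbols form an uncut triple. Otherwise their distribution is uniform. Consequently,

$$
\Lambda_1(q^*)=\frac{h^3(N!)^2}{12K}\,\delta^N.
$$

Finally, let $\chi$ equal $1$ on $(0,\pm)$, $-1$ on $(1,\pm)$, and zero elsewhere. Define

$$
\Lambda_2(g)=\sum_x\chi(x_1)\chi(x_2)\chi(x_3)g(x).
$$

Since $\chi$ is orthogonal to $\bar\mu$ and to all odd vectors, $\Lambda_2$ annihilates $T$, each $qN_a$, and $q^*$. The appendix shows that

$$
\Lambda_2(q^*\log q^*)>0
\tag{5.6}
$$

when $h$ is small. By continuity, $\Lambda_2(q\log q)$ stays away from zero for small $\delta$. Lemma 2 gives $D\ge c\delta^N-C\delta^{2N-2}$. Since $N\ge3$, theorem 4 follows. ∎

## 6 Edge Features

**6.1 Definition.** Set $M_a(i,j)=\mu_i(a)A_{ij}$, and write $M_u=M_{u_1}\cdots M_{u_t}$ for a word $u$ of length $t$. Then $q(x)=\pi M_x\mathbf 1$. An *edge-emitting* HMM allows any nonnegative matrices with $\sum_aM_a\mathbf 1=\mathbf 1$.

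We keep the fitted HMM, but take its TOP features in this larger model. The required derivatives come from the usual forward and backward vectors:

$$
\frac{\partial q(x)}{\partial M_a(i,j)}
=\sum_{t:\,x_t=a}(\pi M_{x_1\cdots x_{t-1}})_i\,(M_{x_{t+1}\cdots x_L}\mathbf 1)_j.
$$

There are $O(k^2m)$ features in place of $O(k^2+km)$. Closely related counts appear in the second-order marginalized kernel of Tsuda, Kin, and Asai (2002). Our contribution is the following guarantee.

**6.2 A Quadratic Bound.**

**Theorem 5.** *For each $k$ and $m$, there is an $L_0$ with the following property. Let $L\ge L_0$, and let the truth be an ordinary or edge-emitting HMM with at most $k$ states. If $T$ is taken in the edge-emitting model, every $k$-state fit satisfies $\rho\le C\varepsilon^2$.*

Thus $D=O_p(n^{-1})$ when both classes satisfy these hypotheses and $\varepsilon_{\pm1}=O_p(n^{-1/2})$. The proof combines observable coordinates, as in spectral learning (Hsu, Kakade, & Zhang, 2012), with a telescoping sum resembling the tensor train tangent projector (Lubich, Oseledets, & Vandereycken, 2015).

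**Proof.** Pad the truth to $k$ states. For a word $u$ of any length, put $\bar q(u)=\pi M_u\mathbf 1$, and define $\bar q^*(u)$ likewise. The differences $\bar q(u)-\bar q^*(u)$ are polynomials in the two sets of parameters. By the Hilbert basis theorem, those with $|u|\le L_0$ generate the ideal of all of them, for some $L_0=L_0(k,m)$.

When $L\ge L_0$, these generators are marginals of $q-q^*$. The parameter sets are compact, so

$$
\bar q(u)-\bar q^*(u)=O(\varepsilon)\quad\text{for each fixed word }u.
\tag{6.1}
$$

Take a minimal real linear representation $\bar q^*(u)=\alpha B_u\beta$. It is obtained by restricting to the span of the forward vectors and factoring out the directions annihilated by all backward vectors. The rows $\alpha B_u$ then span the whole row space, and the columns $B_u\beta$ span the whole column space. Since $\sum_a\bar q^*(ua)=\bar q^*(u)$, we have $\sum_aB_a\beta=\beta$. Also, $\alpha\beta=1$.

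Choose finitely many columns $s_u$ and rows $s'_u$ such that $\sum_us_u\alpha B_u$ and $\sum_uB_u\beta s'_u$ are both the identity matrix. Define

$$
U=\sum_us_u\pi M_u,\qquad V=\sum_uM_u\mathbf 1s'_u.
$$

Equation 6.1 implies that, for all $|u|\le L$,

$$
UM_u\mathbf 1=B_u\beta+O(\varepsilon),\qquad
\pi M_uV=\alpha B_u+O(\varepsilon).
\tag{6.2}
$$

Replace $U$ by $U+(\beta-U\mathbf 1)\pi$. This preserves equation 6.2 and makes $U\mathbf 1=\beta$ exact.

Consider the parameter direction

$$
\dot\pi=\alpha U-\pi,\qquad \dot M_a=V(B_aU-UM_a).
$$

It respects normalization, since $\dot\pi\mathbf 1=0$ and $\sum_a\dot M_a\mathbf 1=0$. The corresponding derivative $\dot q$ therefore belongs to $T$.

Fix $x$ and put $g_t=UM_{x_{t+1}\cdots x_L}\mathbf 1-B_{x_{t+1}\cdots x_L}\beta$. Then $g_t=O(\varepsilon)$ and $g_L=0$. The product rule gives

$$
q(x)+\dot q(x)=q^*(x)+\alpha g_0+
\sum_{t=1}^L\pi M_{x_1\cdots x_{t-1}}V\,(B_{x_t}g_t-g_{t-1}).
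$$

By equation 6.2, replacing $\pi M_{x_1\cdots x_{t-1}}V$ with $\alpha B_{x_1\cdots x_{t-1}}$ changes the sum by $O(\varepsilon^2)$. The new sum telescopes to $-\alpha g_0$. Hence $q+\dot q=q^*+O(\varepsilon^2)$. ∎

## 7 Conclusion

On a finite input space, the TOP kernel keeps a polynomial advantage over the plug-in bound in singular analytic models, but the size of the advantage depends on the model. Two surplus mixture components can reduce the exponent from $2$ to $3/2$. For ordinary HMMs, the worst-case exponent can approach $1$, while edge features keep it at least $2$ on sufficiently long sequences.

As in the original analysis, these results concern the best linear weights. They do not include the error of learning those weights, whose norm need not stay bounded. We have not treated continuous inputs or variable lengths, and our proof gives no explicit value of $L_0$. It also remains open which exponent the fits produced by Baum-Welch training attain.

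## Appendix: The Log-Odds Feature

The functional $\Lambda_2$ in lemma 2 accounts for the feature $v$ itself. Here we verify the two conditions needed for it.

**Proof of equation 4.3.** Write the degree $L$ homogenization of $P_*$ as $\sum_\nu c_\nu\mu^\nu$, where $\nu$ runs over count vectors with sum $L$. The $c_\nu$ depend only on the true components and are not all zero. The quantity in question is

$$
\Phi=\sum_\nu c_\nu\ell_\nu\log\ell_\nu,\qquad
\ell_\nu=\sum_i\omega_i^*(\mu_i^*)^\nu.
$$

It is analytic on the connected domain of positive weights and interior components, with coincident components allowed. It suffices to show that it is not identically zero. Since $\sum_\nu c_\nu\ell_\nu=\sum_i\omega_i^*P_*(\mu_i^*)=0$, the function $\Phi$ is homogeneous of degree one in the weights. We may therefore leave them unnormalized.

Take $\mu_1^*$ uniform, and take $\mu_2^*=\cdots=\mu_{k_0}^*$ proportional to the first $m$ primes. The ratios $r_\nu=(\mu_2^*)^\nu/(\mu_1^*)^\nu$ are distinct. Hence

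$$
\frac{\partial^2\Phi}{\partial(\omega_1^*)^2}
=m^{-L}\sum_\nu\frac{c_\nu}{\omega_1^*+r_\nu\sum_{i\ge2}\omega_i^*}
$$

is a sum of terms with distinct poles in $\omega_1^*$, and it is not identically zero. ∎

**Proof of equation 5.6.** Put $\kappa=m^3h^3/(12K)$ and

$$
H(x)=\sum_{t=1}^{L-2}e_0(x_t)e_0(x_{t+1})e_0(x_{t+2}).
$$

Each window of length three is an uncut triple with probability $1/12$. Thus $q^*=m^{-L}(1+g)$, where $g=\kappa H+O(\kappa^2)$. Since $\Lambda_2$ annihilates $1$ and $q^*$, expansion of the logarithm gives

$$
\Lambda_2(q^*\log q^*)=\tfrac12m^{-L}\kappa^2\Lambda_2(H^2)+O(\kappa^3).
$$

Each cross term of $H^2$ is odd in some position and contributes zero. The squared terms with $t>1$ also contribute zero, because $\sum_a\chi(a)=0$. The squared term with $t=1$ contributes $8m^{L-3}$. The expression is therefore positive for small $h$. ∎
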